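\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{myassump}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\DeclareMathOperator{\tr}{tr}
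\DeclareMathOperator{\sym}{sym}

\begin{document}

\begin{center}
{\bf\LARGE Stochastic first order methods in arbitrary symmetric noise via reduction to two exceptional directions\par}
\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the number of stochastic gradients needed to find an $\eps$-stationary point of an $L$-smooth nonconvex function with initial gap $\Delta$. For symmetric noise with a density and a $p$-th moment at most $\sigma^p$, $p>1$, the medoid method of Vukovic and Jakovetic needs $\mathcal O(L\Delta\sigma^2\eps^{-4})$ samples. We give a method that needs $\mathcal O(L\Delta\eps^{-2}(h^{-1}+Q^{-2}))$ samples for arbitrary, unknown, state-dependent symmetric noise. Here $h=\E[\eps^2/(\eps^2+\|\bnu\|^2)]$ for the noise $\bnu$, and $Q$ measures the concentration of certain one-dimensional projections of $\bnu$. The bound requires no moments and no density, and has no dimension factor or logarithm. Up to an absolute constant, it is never worse than the known bounds for the medoid and for norm clipping, and it can be polynomially better. Symmetry need not be known: for asymmetric zero-mean noise with a $p$-th moment, the same method attains the optimal exponent $(3p-2)/(p-1)$. We prove a lower bound $\Omega(L\Delta\eps^{-2}h^{-1}+\sqrt{L\Delta}\,\eps^{-1}Q^{-2})$ for all randomized algorithms. Thus both noise parameters are needed with the stated powers, and the method is minimax optimal when $Q^2\ge h$.
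\end{abstract}

\section{Introduction}
If the gradient noise has zero mean and only a bounded moment of order $p\in(1,2]$, finding a point with gradient norm at most $\eps$ takes order $\eps^{-(3p-2)/(p-1)}$ samples in the worst case~\cite{zhang,liuzhou}. Symmetric noise is easier. Vukovic and Jakovetic~\cite{source} introduced R-SGD-Mini, which divides each batch into chunks and steps along the medoid of the chunk means. Their main result~\cite[Theorem 3]{source} assumes that the noise $\bnu$ is symmetric and absolutely continuous, with $\E\|\bnu\|^p\le\sigma^p$ for some $p>1$. With a tuned step size, it gives $\E\|\nabla F(\hat\bx)\|^2\le\eps^2$ for a random iterate $\hat\bx$ after
\begin{equation}\label{eq:old}
\mathcal O\left(\frac{L\Delta}{\eps^2}\Big(1+\frac{\sigma^2}{\eps^2}\Big)\right)
\end{equation}
samples. This bound depends on the large values of the noise. We show that, under symmetry, it can be replaced by a bound that depends on how often the noise is small and on its one-dimensional projections.

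\medskip\noindent\textbf{Technical novelty and contributions.}
Our starting point is a property of the Cauchy score $\by\mapsto\by/(\rho^2+\|\by\|^2)$. For every distribution in every dimension, its mean Jacobian is a multiple of the identity minus a positive semidefinite matrix whose trace is at most twice that multiple. A Newton step is therefore well conditioned in all but at most two directions. These directions can be found from the data and treated as scalar location problems. This leads to the following results.

(i) For arbitrary symmetric noise, Theorem~\ref{thm:main} replaces the factor $1+\sigma^2/\eps^2$ in~\eqref{eq:old} by $h^{-1}+Q^{-2}$, in expectation and, with a factor $\log(e/\delta)$, with probability $1-\delta$. In particular, $\sigma^2$ can be replaced by the \emph{harmonic mean} of $\eps^2+\|\bnu\|^2$ plus the largest squared median of $|\langle\bu,\bnu\rangle|$ over unit vectors $\bu$. The noise may be discrete or degenerate, and its direction may depend on its magnitude in any symmetric way.

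(ii) The same method needs $\mathcal O(\eps^{-(3p-2)/(p-1)})$ samples for asymmetric zero-mean noise with a $p$-th moment. That exponent is known. Our contribution is that one method attains it together with (i), without a reference gradient and without being told which case holds. The case may change from point to point.

(iii) Theorem~\ref{thm:lower} shows that the term $L\Delta\eps^{-2}h^{-1}$ is optimal. It also shows that the harmonic mean alone does not control general symmetric noise: a term proportional to $Q^{-2}$ is necessary.

(iv) For some noise laws satisfying all the assumptions of~\cite{source}, our expected squared gradient norm after $N$ samples is $\mathcal O(N^{-2/(2+a)})$, where $a\in(1,2)$ can be chosen freely. For the same laws, fixed-batch R-SGD-Mini and its clipped and normalized versions cannot beat $N^{-1/2}$ with any constant step size and threshold (Theorem~\ref{thm:sep} and Example~\ref{ex:rate}).

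\medskip\noindent\textbf{Literature review.}
Under a $p$-th moment bound, the optimal exponent is attained by clipping~\cite{zhang,nguyen} and by normalization~\cite{hubler,liuzhou}. It is also known that symmetry gives the exponent $4$ without moments. If $P\{\|\bnu\|\le\sigma\}\ge q$, tuning the inequality of Chen, Wu and Hong~\cite[Theorem 2]{chen} gives $\mathcal O(L\Delta\sigma^2q^{-2}\eps^{-4})$ samples for clipped SGD when $\eps\le\sigma$. Armacki et al.~\cite{armackimse,armacki} treat general nonlinearities for symmetric densities that are positive near the origin. Nearly symmetric noise is studied in~\cite{puchkin,he}. Symmetric noise with a stronger oracle, which evaluates one sample at two points, is considered in~\cite{tyurin}. Adaptation to time-varying noise levels is studied in~\cite{zhanglin}. Table~\ref{tab} lists the closest bounds.

Several ideas that we use come from statistics. The closest work is that of Diakonikolas, Kane, Liu and Pittas~\cite{dklp} on Gaussian samples with different unknown covariances. They reweight samples around a current estimate, split off high-variance subspaces recursively, and finish with a scalar estimator. Up to logarithmic factors, their error is a multivariate term plus a scalar term. Our estimator has the same outline. The Cauchy weight lets us treat every symmetric law with a single split and no logarithmic loss. Harmonic means of variances occur in~\cite{cdkl,compton} for spherical Gaussians, and inverse-norm weights occur in high-dimensional sign tests~\cite{feng}. For a known noise law, bounds in terms of smoothed Fisher information are given in~\cite{gupta}. We also use multivariate and one-step M-estimation~\cite{maronna,bickel}, the estimator of a center of symmetry from~\cite{schuster}, and the robustness of the medoid~\cite{hsu,source}. Our lower bounds adapt the chains of~\cite{carmon,arjevani} and the hidden bump of~\cite{chewi}, using comparison with a reference oracle as in~\cite{saad}.

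\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Method & Noise & Samples divided by $L\Delta/\eps^2$\\
\midrule
R-SGD-Mini~\cite{source} & symmetric density, $p$-th moment, $p>1$ & $\sigma^2/\eps^2$\\
Clipped SGD~\cite{chen} & symmetric, $P\{\|\bnu\|\le\sigma\}\ge q$ & $\sigma^2/(q^2\eps^2)$\\
Nonlinear SGD~\cite{armacki} & symmetric density, positive near $0$ & (problem-dependent constant)$/\eps^2$\\
Normalized SGD~\cite{hubler,liuzhou} & zero mean, $p$-th moment & $(\sigma/\eps)^{p/(p-1)}$\\
\midrule
Algorithm~\ref{alg} & any symmetric law & $h^{-1}+Q^{-2}$\\
 & zero mean, $p$-th moment & $(\sigma/\eps)^{p/(p-1)}$\\
\bottomrule
\end{tabular}
\caption{Sample bounds for smooth nonconvex objectives and small $\eps$. Constants in the zero-mean rows may depend on $p$. The parameters $h$ and $Q$ are defined in Section~\ref{sec:model}.}\label{tab}
\end{table}

\medskip\noindent\textbf{Paper organization.}
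Section~\ref{sec:model} defines the model and the method. Section~\ref{sec:inter} analyzes the gradient estimator. Section~\ref{sec:main} contains the convergence theorem and the lower bounds. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes. The lower bounds are proved in the appendices.

\medskip\noindent\textbf{Notation.}
Vectors and matrices are in boldface. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. A random vector $\bnu$ is symmetric if $-\bnu$ has the same law. A medoid of $\by_1,\dots,\by_M$ is a point $\by_j$ that minimizes $\sum_i\|\by_i-\by_j\|$. Ties and choices of eigenbases are resolved by fixed measurable rules. Unless stated otherwise, the constants in our results are absolute.

\section{Problem model and proposed algorithm}\label{sec:model}
We seek an approximate stationary point of $F:\R^d\to\R$, starting from $\bx^0$.

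\begin{myassump}\label{as:F}
The gradient $\nabla F$ is $L$-Lipschitz, and $F(\bx^0)-\inf F\le\Delta$.
\end{myassump}

\begin{myassump}\label{as:oracle}
A query at $\bx$ returns $\nabla F(\bx)+\bnu$. Conditionally on the past, $\bnu$ has a law $P_\bx$ that depends only on $\bx$, in a measurable way.
\end{myassump}

The laws $P_\bx$ are unknown. They enter our bound through one number, which we now define. For $\rho>0$, let
\[
w_\rho(\by)=\frac{\rho^2}{\rho^2+\|\by\|^2},\qquad
\bpsi_\rho(\by)=w_\rho(\by)\by,\qquad
\bB_\rho(\by)=\frac{2}{\rho^2}\bpsi_\rho(\by)\bpsi_\rho(\by)^\top .
\]
The Jacobian of $\bpsi_\rho$ is $w_\rho\bI-\bB_\rho$, and
\begin{equation}\label{eq:trace}
\|\bpsi_\rho\|^2=\rho^2w_\rho(1-w_\rho),\qquad
\|\bB_\rho\|_F=\tr\bB_\rho\le 2w_\rho .
\end{equation}
For $\bnu$ with law $P$, put $h_P(\rho)=\E w_\rho(\bnu)$. We call a unit vector $\bu$ \emph{exceptional} for $P$ if
\[
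\bu^\top\E[\bB_\rho(\bnu)]\bu>\tfrac23h_P(\rho)\quad\text{for some }\rho>0.
\]
Let
\[
Q_P(r)=\inf_{\bu\text{ exceptional}}\ \sup_{z\in\R}P\{z\le\langle\bu,\bnu\rangle\le z+r\},
\]
with $Q_P(r)=1$ if there is no exceptional vector. Both $h_P$ and $Q_P$ are positive and nondecreasing. Writing $\sigma_p=(\E\|\bnu\|^p)^{1/p}$, define
\begin{align*}
n_{\rm sym}(P,\eps)&=h_P(\eps)^{-1}+Q_P(\eps)^{-2}&&\text{if $P$ is symmetric},\\
n_{\rm mom}(P,\eps)&=1+\inf_{1<p\le2}(480\sigma_p/\eps)^{p/(p-1)}&&\text{if $P$ has mean zero}.
\end{align*}
Each quantity is $+\infty$ if its condition fails. Finally, set
\[
n(\eps)=\sup_\bx\min\{n_{\rm sym}(P_\bx,\eps),\,n_{\rm mom}(P_\bx,\eps)\}.
\]

\begin{remark}\label{rem:iso}
Suppose $P$ is supported on a subspace of dimension $k\ge3$ and is invariant under the signed permutations of some orthonormal basis of that subspace. Then $\E\bB_\rho(\bnu)$ is a multiple of the projector onto the subspace. By~\eqref{eq:trace}, its norm is at most $2h_P(\rho)/k$, so there is no exceptional vector. For $d\ge3$, this covers all rotation invariant laws and all laws with i.i.d.\ symmetric coordinates.
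\end{remark}

We build the gradient estimator in three steps. The second and third take a guess $\bc$ for $\nabla F(\bx)$ and a radius $r$, intended as a bound on the error of that guess.

\medskip\noindent\emph{Scalar estimate.}
For probability measures on $\R$, let $d_K$ be the supremum of their absolute difference over half-lines. Let $S_\theta$ denote reflection about $\theta$. For real numbers with empirical law $\hat P$, let $\sym(z_1,\dots,z_R)$ be a minimizer of $\theta\mapsto d_K(\hat P,S_\theta\hat P)$, as in~\cite{schuster}. This function is constant on each interval that contains no midpoint $(z_i+z_j)/2$, so a minimizer can be found by a finite search.

\medskip\noindent\emph{Corrected chunk estimate.}
A chunk consists of $2R$ oracle answers $\by_1,\dots,\by_{2R}$ at $\bx$. Set $\rho=1500r$ and $\bz_i=\by_i-\bc$, and compute
\[
\hat h=\frac1R\sum_{i=1}^Rw_\rho(\bz_i),\qquad
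\hat\bmm=\frac1R\sum_{i=1}^R\bpsi_\rho(\bz_i),\qquad
\hat\bB=\frac1R\sum_{i=1}^R\bB_\rho(\bz_i).
\]
Let $\bu_1,\dots,\bu_d$ be an orthonormal eigenbasis of $\hat\bB$, with eigenvalues $b_k$. The corrected estimate is $\bc+\sum_k\hat v_k\bu_k$, where
\begin{equation}\label{eq:chunk}
\hat v_k=\begin{cases}
\langle\bu_k,\hat\bmm\rangle/(\hat h-b_k),&b_k\le 3\hat h/4,\\
\sym\big(\langle\bu_k,\bz_{R+1}\rangle,\dots,\langle\bu_k,\bz_{2R}\rangle\big),&b_k>3\hat h/4.
\end{cases}
\end{equation}
Since $\hat\bB\succeq0$ and $\tr\hat\bB\le2\hat h$, the second case occurs for at most two indices.

\medskip\noindent\emph{The procedure ${\rm Refine}(\bx,\bc,r,M)$.}
Draw $M$ fresh chunks at $\bx$ and compute their ordinary means. Call a chunk mean \emph{central} if at least $3M/4$ of the chunk means, itself included, lie within distance $r/3$ of it. If a central mean exists, select the first one. Otherwise select a medoid of the $M$ corrected estimates. Return the projection of the selected vector onto the closed ball with center $\bc$ and radius $r$.

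\medskip
We will show that Refine halves a valid error bound. Starting from the radius $\sqrt{2L\Delta}$ at every iterate would cost logarithmic factors. Always starting from the previous estimate would leave no way to recover from a failure. We therefore use dyadic chaining, in which large radii are visited rarely and with high confidence.

\begin{algorithm}[H]
\caption{Descent with tracked medoid estimates}\label{alg}
\textbf{Require}: $\bx^0$, $L$, $\Delta$, accuracy $\eps$, failure probability $\delta\in(0,1]$, half chunk size $R$
\begin{algorithmic}[1]
\STATE Set $\eps_0=\eps/10$, and let $T=2^J$ be the least power of two with $T\ge L\Delta/\eps_0^2$.
\STATE Set $M_j=\lceil32(3j+6+\log(1/\delta))\rceil$ for $j\ge0$.
\STATE Set $j(0)=J$. For $t\ge1$, let $2^{j(t)}$ be the largest power of two dividing $t$.
\FOR{$t=0,\dots,T-1$}
\STATE Set $\bc=\mathbf 0$ if $t=0$, and $\bc=\bg^{t-2^{j(t)}}$ otherwise.
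\STATE For $i=j(t)+1,j(t),\dots,1$, replace $\bc$ by ${\rm Refine}(\bx^t,\bc,2^i\eps_0,M_{j(t)})$.
\STATE Set $\bg^t=\bc$ and $\bx^{t+1}=\bx^t-(\eps_0/L)\,\bg^t/\|\bg^t\|$, with $\mathbf 0/0=\mathbf 0$.
\ENDFOR
\STATE Return $\hat\bx=\bx^\tau$, where $\tau$ is uniform among the $T/2$ indices with the smallest $\|\bg^t\|$.
\end{algorithmic}
\end{algorithm}

\section{Intermediate results}\label{sec:inter}
In this section the query point $\bx$ is fixed, $\bg=\nabla F(\bx)$, and $P=P_\bx$. The first lemma bounds the linearization errors by multiples of the weight. This matters because the mean weight can be very small.

\begin{lemma}\label{lem:kernel}
Let $\|\bv\|\le\eta\rho$ with $\eta\le1/2$. Dropping the subscript $\rho$, for every $\by$ we have $w(\by+\bv)\le2w(\by)$ and
\begin{gather*}
|w(\by+\bv)-w(\by)|\le2\eta w(\by),\qquad
\|\bB(\by+\bv)-\bB(\by)\|\le4\eta w(\by),\\
\|\bpsi(\by+\bv)-\bpsi(\by)-(w(\by)\bI-\bB(\by))\bv\|\le6\eta w(\by)\|\bv\|.
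\end{gather*}
\end{lemma}
\begin{proof}
By scaling, take $\rho=1$. Then $\|\bpsi\|\le1/2$ and $\nabla w=-2w\bpsi$, so $\|\nabla w\|\le w$. Hence $w\le e^{1/2}w(\by)\le2w(\by)$ on the segment from $\by$ to $\by+\bv$. Since $0\preceq\bB\preceq2w\bI$, the Jacobian of $\bpsi$ has norm at most $w$. The derivative of $\bB=2\bpsi\bpsi^\top$ in a unit direction therefore has norm at most $4w\|\bpsi\|\le2w$. Integration along the segment gives the bounds for $w$ and $\bB$. These show that the Jacobian on the segment differs from its value at $\by$ by at most $6\eta w(\by)$. A second integration gives the last bound.
\end{proof}

The next lemma handles the directions in which the Newton step is not used.

\begin{lemma}\label{lem:scalar}
Let $z_1,\dots,z_R$ be i.i.d.\ and symmetric about $\theta$, with $\sup_zP\{z\le z_1\le z+r\}\ge q$. Then $\hat\theta=\sym(z_1,\dots,z_R)$ satisfies
$P\{|\hat\theta-\theta|>r/20\}\le2\exp(-Rq^2/800)$.
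\end{lemma}
\begin{proof}
Let $P_1$ be the law of $z_1$, and put $D=d_K(\hat P,P_1)$. Reflections preserve $d_K$, and $S_\theta P_1=P_1$. Thus $d_K(\hat P,S_{\hat\theta}\hat P)\le d_K(\hat P,S_\theta\hat P)\le2D$, and so $d_K(P_1,S_{\hat\theta}P_1)\le4D$.

The law $S_{\hat\theta}P_1$ is the translate of $P_1$ by $2(\hat\theta-\theta)$. Hence every interval $(z,z+2|\hat\theta-\theta|]$ has $P_1$-mass at most $4D$. If $|\hat\theta-\theta|>r/20$, ten such intervals cover any closed interval of length $r$, which forces $D\ge q/40$. The claim follows from the Dvoretzky--Kiefer--Wolfowitz inequality $P\{D\ge s\}\le2e^{-2Rs^2}$, valid for every law~\cite{massart}.
\end{proof}

We can now bound the error of one corrected estimate.

\begin{lemma}\label{lem:chunk}
Let $P$ be symmetric, $\|\bc-\bg\|\le r$, and $R\ge C_0\,n_{\rm sym}(P,r)$, where $C_0=192\cdot1500^4$. With probability at least $7/8$, the corrected estimate is within $r/10$ of $\bg$.
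\end{lemma}
\begin{proof}
Put $\eta=1/1500$, $\bv=\bg-\bc$, $h=h_P(\rho)\ge h_P(r)$, and $\bar\bB=\E\bB_\rho(\bnu)$. Then $\bz_i=\bv+\bnu_i$ and $\|\bv\|\le r=\eta\rho$. By symmetry, $\E\bpsi_\rho(\bnu)=\mathbf0$. Lemma~\ref{lem:kernel} gives
\[
|\E\hat h-h|\le2\eta h,\qquad
\|\E\hat\bB-\bar\bB\|\le4\eta h,\qquad
\|\E\hat\bmm-(h\bI-\bar\bB)\bv\|\le6\eta hr.
\]
Using~\eqref{eq:trace}, $w_\rho\le1$ and $\E w_\rho(\bz_i)\le2h$, we also have
\[
\E|\hat h-\E\hat h|^2\le\frac{2h}R,\qquad
\E\|\hat\bB-\E\hat\bB\|_F^2\le\frac{8h}R,\qquad
\E\|\hat\bmm-\E\hat\bmm\|^2\le\frac{2\rho^2h}R.
\]
Apply Chebyshev's inequality with thresholds $\eta h$, $\eta h$ and $\eta hr$. Except on an event of probability at most $12/(Rh\eta^4)\le1/16$,
\begin{equation}\label{eq:good}
|\hat h-h|\le3\eta h,\qquad
\|\hat\bB-\bar\bB\|\le5\eta h,\qquad
\|\hat\bmm-(h\bI-\bar\bB)\bv\|\le7\eta hr.
\end{equation}
Condition on a first half of the chunk for which~\eqref{eq:good} holds. The vector $\be=\hat\bmm-(\hat h\bI-\hat\bB)\bv$ has norm at most $15\eta hr$. In the first case of~\eqref{eq:chunk},
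\[
\hat v_k-\langle\bu_k,\bv\rangle=\frac{\langle\bu_k,\be\rangle}{\hat h-b_k},\qquad \hat h-b_k\ge\frac{\hat h}4\ge\frac h5 .
\]
The squared errors of all these coordinates sum to at most $(75\eta r)^2=(r/20)^2$.

In the second case, $\bu_k^\top\bar\bB\bu_k\ge b_k-5\eta h>(3/4-8\eta)h>2h/3$, so $\bu_k$ is exceptional. The second half of the chunk is independent of the first, so Lemma~\ref{lem:scalar} applies with $q=Q_P(r)$. Each of the at most two such coordinates has error greater than $r/20$ with probability at most $2e^{-C_0/800}\le1/32$. With probability at least $7/8$, the total error is thus at most $\sqrt3\,r/20<r/10$.
\end{proof}

The following property of the medoid is known~\cite{hsu,source}. We include the short proof for the constants that we need.

\begin{lemma}\label{lem:medoid}
If at least $3M/4$ of the points $\by_1,\dots,\by_M$ are within $s$ of $\bg$, then every medoid is within $5s$ of $\bg$.
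\end{lemma}
\begin{proof}
Suppose $D=\|\by_j-\bg\|>5s$ and $\|\by_k-\bg\|\le s$. The difference $\|\by_i-\by_j\|-\|\by_i-\by_k\|$ is at least $D-3s$ if $\|\by_i-\bg\|\le s$, and is always at least $-(D+s)$. Its sum over $i$ is therefore at least $M(D-5s)/2>0$. Hence $\by_j$ is not a medoid.
\end{proof}

We now combine the two kinds of chunk estimates. Under symmetry, the chunk means are unlikely to agree on a wrong value. Their agreement can therefore be trusted in both noise models.

\begin{theorem}\label{thm:refine}
Let $R\ge25C_0\,n(\eps)$, $r\ge\eps/5$ and $M\ge100$. If $\|\bc-\bg\|\le r$, then ${\rm Refine}(\bx,\bc,r,M)$ is within $r/2$ of $\bg$ with probability at least $1-2e^{-M/32}$.
\end{theorem}
\begin{proof}
The final projection is onto a convex set containing $\bg$, so it suffices to bound the error of the selected vector.

Suppose first that $n_{\rm sym}(P,\eps)\le n(\eps)$. The chunk means are then symmetric about $\bg$. A ball that does not contain $\bg$ is disjoint from its reflection about $\bg$, so it contains a given chunk mean with probability at most $1/2$. Condition on one chunk mean, and suppose it is farther than $r/3$ from $\bg$. For it to be central, at least $3M/4-1$ of the other $M-1$ means must fall in such a ball. This exceeds the expected count by at least $M/5$. By Hoeffding's inequality and a union bound, the probability that some central mean has error greater than $r/3$ is at most $Me^{-2M/25}\le e^{-M/32}$.

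Next, $h_P(r)\ge h_P(\eps)/25$ and $Q_P(r)\ge Q_P(\eps)/5$, so Lemma~\ref{lem:chunk} applies. By Hoeffding's inequality, at least $3M/4$ corrected estimates have error at most $r/10$, except with probability $e^{-M/32}$. Their medoid then has error at most $r/2$ by Lemma~\ref{lem:medoid}. This proves the claim in the first case.

Otherwise $n_{\rm mom}(P,\eps)\le n(\eps)$, so $R\ge(480\sigma_p/\eps)^{p/(p-1)}$ for some $p\in(1,2]$. Independent zero-mean real variables satisfy $\E|\sum_i\zeta_i|^p\le2\sum_i\E|\zeta_i|^p$~\cite{vbe}. The same inequality holds for Euclidean norms, by projecting onto a standard Gaussian vector and averaging. A chunk mean therefore has error greater than $r/6\ge\eps/30$ with probability at most
\[
2(30\sigma_p/\eps)^pR^{1-p}\le2\cdot16^{-p}\le1/8.
\]
Except with probability $e^{-M/32}$, at least $3M/4$ means have error at most $r/6$, and each of them is central. Every central mean is within $r/3$ of one of them, so its error is at most $r/2$.
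\end{proof}

\section{Main results}\label{sec:main}
Subsection~\ref{sec:upper} gives the guarantee for Algorithm~\ref{alg}. Subsection~\ref{sec:lower} gives lower bounds, first for all algorithms and then for the methods of~\cite{source}.

\subsection{Convergence to stationarity in expectation and with high probability}\label{sec:upper}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:F} and~\ref{as:oracle} hold, and let $0<\eps^2\le2L\Delta$ and $\delta\in(0,1]$. If $R\ge25C_0\,n(\eps)$, the output of Algorithm~\ref{alg} satisfies
\[
\E\|\nabla F(\hat\bx)\|^2\le\eps^2,\qquad P\{\|\nabla F(\hat\bx)\|>\eps\}\le\delta .
\]
The number of oracle calls is deterministic and is $\mathcal O(RL\Delta\eps^{-2}\log(e/\delta))$. For the least admissible $R$, it is
\[
N=\mathcal O\left(\frac{L\Delta}{\eps^2}\,n(\eps)\log\frac e\delta\right).
\]
\end{theorem}

Taking $\delta=1$ gives the bound in expectation with no logarithm. The only information about the noise that the method needs is an upper bound on $n(\eps)$, which sets $R$.

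\begin{proof}
\emph{Sample count.} Call $j(t)$ the level of $t$. At most $T2^{-j}$ indices have level $j$. The number of calls is therefore at most
\[
2RT\sum_{j\ge0}2^{-j}(j+1)M_j=\mathcal O(RT\log(e/\delta)),
\]
and $T\le200L\Delta/\eps^2$.

\emph{Estimation error.} Put $e_t=\|\bg^t-\nabla F(\bx^t)\|$ and $Z_t=(e_t-\eps_0)_+$. Say that $t$ has a \emph{valid start} if its initial guess $\bc$ is within $2^{j(t)+1}\eps_0$ of $\nabla F(\bx^t)$. Call $t$ \emph{faulty} if it has a valid start but $e_t>\eps_0$. Applying Theorem~\ref{thm:refine} conditionally to each successive call of Refine shows that an index of level $j$ is faulty with probability at most
\begin{equation}\label{eq:fault}
2(j+1)e^{-M_j/32}\le2(j+1)e^{-3j-6}\delta .
\end{equation}

The index $0$ has a valid start, because $\|\nabla F(\bx^0)\|\le\sqrt{2L\Delta}\le2T\eps_0$. Call $t-2^{j(t)}$ the parent of $t\ge1$. Each step changes the gradient by at most $\eps_0$, so the gradients at $t$ and at its parent differ by at most $2^{j(t)}\eps_0$. Thus $t$ has a valid start whenever its parent has error at most $\eps_0$.

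Fix $t$ and consider its chain of ancestors, from $0$ to $t$ itself. Levels strictly decrease along this chain. If no member is faulty, induction gives $Z_t=0$. Otherwise, let $s$ be the first faulty member and let $j$ be its level. Because of the projections, the refinements at an index of level $i$ always move the guess by less than $2^{i+2}\eps_0$ in total. Hence $e_s\le6\cdot2^j\eps_0$. Each later member, of level $i<j$, increases the error by at most $(2^i+2^{i+2})\eps_0$. It follows that $e_t\le11\cdot2^j\eps_0$. The chain has at most one member of each level, so~\eqref{eq:fault} gives
\begin{equation}\label{eq:Z}
\E Z_t^2\le242e^{-6}\delta\eps_0^2\sum_{j\ge0}(j+1)(4e^{-3})^j
=\frac{242e^{-6}}{(1-4e^{-3})^2}\,\delta\eps_0^2\le\delta\eps_0^2 .
\end{equation}

\emph{Descent.} By smoothness,
\[
F(\bx^{t+1})\le F(\bx^t)-\frac{\eps_0}L\big(\|\bg^t\|-e_t\big)+\frac{\eps_0^2}{2L}.
\]
Sum over $t$ and write $\bar Z=T^{-1}\sum_tZ_t$. Since $T\ge L\Delta/\eps_0^2$,
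\[
\frac1T\sum_{t=0}^{T-1}\|\bg^t\|\le\frac{L\Delta}{T\eps_0}+\frac32\eps_0+\bar Z\le\frac52\eps_0+\bar Z .
\]
By the choice of $\tau$, the norm $\|\bg^\tau\|$ is at most twice this average. Therefore
\[
\|\nabla F(\hat\bx)\|\le6\eps_0+W,\qquad W=2\bar Z+Z_\tau .
\]
By~\eqref{eq:Z}, $\E\bar Z^2\le\delta\eps_0^2$ and $\E Z_\tau^2\le\frac2T\sum_t\E Z_t^2\le2\delta\eps_0^2$. Thus $(\E W^2)^{1/2}\le4\sqrt\delta\,\eps_0$. Minkowski's inequality gives the bound in expectation. Markov's inequality gives $P\{W>4\eps_0\}\le\delta$, which is the bound in probability.
\end{proof}

To compare Theorem~\ref{thm:main} with earlier bounds, define the regularized harmonic mean
\[
H_\eps=\sup_\bx\Big(\E_{P_\bx}\frac1{\eps^2+\|\bnu\|^2}\Big)^{-1}=\sup_\bx\frac{\eps^2}{h_{P_\bx}(\eps)} .
\]

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, the following sample counts suffice for $\E\|\nabla F(\hat\bx)\|^2\le\eps^2$. Each condition is imposed at every $\bx$.
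\begin{enumerate}
\item[(a)] If the noise is symmetric and $P\{\|\bnu\|\le\sigma\}\ge q$, then $N=\mathcal O(L\Delta(\eps^2+\sigma^2)q^{-2}\eps^{-4})$.
\item[(b)] If the noise is symmetric and $P\{|\langle\bu,\bnu\rangle|\le s\}\ge1/2$ for every unit vector $\bu$, then $N=\mathcal O(L\Delta(H_\eps+s^2)\eps^{-4})$.
\item[(c)] If the noise is symmetric with no exceptional vector, then $N=\mathcal O(L\Delta H_\eps\eps^{-4})$. If also $P\{\|\bnu\|\le\eps\}\ge(\eps/\sigma)^a$, then $N=\mathcal O(L\Delta\sigma^a\eps^{-2-a})$.
\item[(d)] If the noise has zero mean and $\E\|\bnu\|^p\le\sigma^p$ with $p\in(1,2]$, then $N=\mathcal O\big(L\Delta\eps^{-2}(1+(480\sigma/\eps)^{p/(p-1)})\big)$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (a), $h_P(\eps)\ge q\eps^2/(\eps^2+\sigma^2)$. Covering $[-\sigma,\sigma]$ by intervals of length $\eps$ gives $Q_P(\eps)\ge q/(1+2\sigma/\eps)$. In (b), the same argument gives $Q_P(\eps)^{-1}\le2(1+2s/\eps)$, and $H_\eps\ge\eps^2$. In (c), $Q_P=1$ and $h_P(\eps)\ge\frac12P\{\|\bnu\|\le\eps\}$. Part (d) is the definition of $n_{\rm mom}$.
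\end{proof}

Under the assumptions of~\cite{source}, Markov's inequality gives $P\{\|\bnu\|\le2\sigma\}\ge1/2$. Part (a) therefore contains~\eqref{eq:old}, as well as the bound obtained from~\cite{chen}. Section~\ref{sec:ex} shows that parts (b) and (c) can be much smaller.

\begin{remark}
All comparisons count total oracle calls. Unlike R-SGD-Mini, our method uses a batch size that depends on the accuracy, transforms the sampled gradients, and chooses its output from the better half of the iterates. The constant $C_0$ is large and has not been optimized. We do not claim to dominate coordinatewise methods, which can exploit a known product structure of the noise.
\end{remark}

\subsection{Lower bounds}\label{sec:lower}
An algorithm may be randomized and may choose its queries and output arbitrarily. It learns about $F$ only through Assumption~\ref{as:oracle}.

\begin{theorem}\label{thm:lower}
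There is an absolute constant $c>0$ with the following property. Let $0<\eps^2\le cL\Delta$. In each case below, for every algorithm making at most $N$ queries, there are an objective satisfying Assumption~\ref{as:F} and an oracle of the stated form for which $P\{\|\nabla F(\hat\bx)\|\ge2\eps\}\ge1/2$.
\begin{enumerate}
\item[(a)] Let $S$ be any positive random variable, let $h=\E[\eps^2/(\eps^2+S^2)]$, and let $N\le cL\Delta\eps^{-2}h^{-1}$. Take any sufficiently large integer $m$ and a suitable dimension $d=\mathcal O(mL\Delta/\eps^2)$. The noise at $\bx$ is $S\bz/\sqrt{2m}$, where $\bz$ is independent of $S$ and is standard Gaussian on a $2m$-dimensional subspace depending on $\bx$.
\item[(b)] Let $q\in(0,1/2]$ and $N\le c\sqrt{L\Delta}\,\eps^{-1}q^{-2}$. The dimension is one, and the noise is symmetric with $P\{\nu=0\}\ge q$ at every point.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In (a), Remark~\ref{rem:iso} gives $Q_P=1$, and Jensen's inequality gives $h_P(\eps)\ge h$. Thus Theorem~\ref{thm:main} is tight up to an absolute constant for every law of $S$. In (b), both $h_P(\eps)$ and $Q_P(\eps)$ are at least $q$.

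Consequently, let $0<h\le Q\le1/2$, and consider all dimensions and all symmetric oracles with $h_{P_\bx}(\eps)\ge h$ and $Q_{P_\bx}(\eps)\ge Q$ at every $\bx$. For $\eps^2\le cL\Delta$, the minimax number $N^\star$ of samples needed for $\E\|\nabla F(\hat\bx)\|^2\le\eps^2$ satisfies, up to absolute constants,
\begin{equation}\label{eq:minimax}
\frac{L\Delta}{\eps^2h}+\frac{\sqrt{L\Delta}}{\eps Q^2}\ \lesssim\ N^\star\ \lesssim\ \frac{L\Delta}{\eps^2h}+\frac{L\Delta}{\eps^2Q^2}.
\end{equation}
The two sides agree when $Q^2\ge h$. For a fixed value of $L\Delta/\eps^2$, they have the same order in $h$ and $Q$ throughout this range.

Our last result shows that the gain does not follow from a sharper analysis of the earlier methods. Let $\bnu_\star$ be the noise of the medoid of a fixed number of ordinary chunk means of a fixed size, with ties resolved by index. Consider
\begin{equation}\label{eq:nsgd}
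\bx^{t+1}=\bx^t-\bPsi\big(\nabla F(\bx^t)+\bnu_\star^t\big),\qquad\bPsi(\by)=\varphi(\|\by\|)\by,
\end{equation}
where $\varphi$ is positive and nonincreasing on $(0,\infty)$, and $r\varphi(r)$ is nondecreasing. A constant step size is absorbed into $\varphi$. This covers R-SGD-Mini and its versions with norm clipping, normalization, or any joint nonlinearity from~\cite{armacki}. A single chunk of size one gives the corresponding versions of SGD.

\begin{theorem}\label{thm:sep}
Let the noise have a fixed rotation invariant law on $\R^3$ with $\E\|\bnu\|^{-1}<\infty$. There is $\kappa\in(0,\infty)$, depending only on this law and on the number and size of the chunks, such that the following holds. For every $T\ge1$ and every $\varphi$ as above, there is a quadratic $F$ satisfying Assumption~\ref{as:F} on which~\eqref{eq:nsgd} has
\[
\min_{1\le t\le T}\E\|\nabla F(\bx^t)\|^2\ge\min\left\{L\Delta,\ \frac1{16\kappa^2},\ \frac1{8\kappa}\sqrt{\frac{L\Delta}T}\right\}.
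\]
\end{theorem}

The proof is in Appendix~\ref{app:sep}. The function $\varphi$ may be tuned using $T$, $L$, $\Delta$ and the noise law.

\section{Analytical examples}\label{sec:ex}

\begin{example}[A faster rate]\label{ex:rate}
Fix $a,b\in(1,2)$. Let $\bnu$ be rotation invariant in $\R^3$, and let $\|\bnu\|$ have density proportional to $r^{a-1}(1+r)^{-a-b}$. This noise has a symmetric density, infinite variance, and finite moments of all orders $p\in(1,b)$. It satisfies the assumptions of~\cite{source}. Since $a>1$, we have $\E\|\bnu\|^{-1}<\infty$. By Theorem~\ref{thm:sep}, the iterates of~\eqref{eq:nsgd} have worst-case expected squared gradient norm $\Omega(N^{-1/2})$.

On the other hand, $P\{\|\bnu\|\le\eps\}$ has order $\eps^a$ as $\eps\to0$. By Remark~\ref{rem:iso} and Corollary~\ref{cor}(c), Algorithm~\ref{alg} achieves
\[
\E\|\nabla F(\hat\bx)\|^2=\mathcal O\big(N^{-2/(2+a)}\big).
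\]
The constants in this example depend on the fixed problem parameters. The exponent approaches $2/3$ as $a\downarrow1$.
\end{example}

\begin{example}[Noise that is one-dimensional at small scales]
Let $\bnu=(\zeta,\bz)\in\R\times\R^k$ have independent components, with $\zeta$ standard Cauchy. Let $\bz=\mathbf0$ with probability $k^{-1/2}$, and otherwise let $\bz$ be uniform on the sphere of radius $\sqrt k$. This noise has neither a mean nor a density. For $\sigma<\sqrt k$, we have $P\{\|\bnu\|\le\sigma\}\le\sigma/\sqrt k$. Thus the factor $\sigma^2/q^2$ in the clipping bound is at least $k$ for every choice of $\sigma$.

For a unit vector $\bu=(u_0,\bu')$, we have $P\{|\zeta|>3\}\le1/4$ and $\E\langle\bu',\bz\rangle^2\le1$. Hence Corollary~\ref{cor}(b) applies with $s=5$. For $\eps\le1$, the bound $P\{\|\bnu\|\le\eps\}\ge\eps/(2\sqrt k)$ gives $H_\eps\le4\eps\sqrt k$. For $\eps\le k^{-1/2}$, our bound is therefore $\mathcal O(L\Delta\eps^{-4})$ with an absolute constant. This improves the clipping bound by a factor of order $k$.
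\end{example}

\section{Conclusion}\label{sec:concl}
For any symmetric noise, estimating the gradient reduces to a well-conditioned Newton step and at most two scalar location problems. This reduction replaces the moment parameter in the main theorem of~\cite{source} by a harmonic mean and a one-dimensional concentration parameter. Both are necessary. A test on the chunk means lets the same method keep the optimal exponent when the noise is asymmetric.

One gap remains in~\eqref{eq:minimax}. When $Q^2\ll h$, we have shown only that the coefficient of $Q^{-2}$ lies between $\sqrt{L\Delta}/\eps$ and $L\Delta/\eps^2$. We do not know its exact order.

\appendix
\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We take $\bx^0=\mathbf0$.

\subsection*{Part (a)}
\emph{The objective.} Fix a smooth nonincreasing function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. For $\by\in\R^m$, let $\omega(\by)=e^{-\|\by\|^2/2}$ and $\pi(\by)=\frac12(\|\by\|-1)_+^2$. Write $\bx=(\bx_0,\dots,\bx_{K+1})$ with blocks in $\R^m$, where $K$ is chosen below. Draw $\bu_1,\dots,\bu_K$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. Put $\Gamma_0=1$ and $\Gamma_i(\bx)=\chi(\|\bx_i-\bu_i\|)$. For $-1\le a\le K$, define
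\[
U_a(\bx)=\sum_{i=1}^K\pi(\bx_i)-\sum_{i=1}^{\min\{a+1,K\}}\Gamma_{i-1}(\bx)\,\omega(\bx_i-\bu_i),\qquad U=U_K .
\]
Then $U(\mathbf0)-\inf U\le K$. The map $\nabla\pi$ is $1$-Lipschitz. Each product $\Gamma_{i-1}\omega$ has gradient and Hessian bounded independently of $m$, and products with indices of the same parity involve disjoint blocks. Hence there is an absolute constant $\ell\ge1$ that bounds both the Lipschitz constant of $\nabla U$ and the gradient norm of each product.

Say that $\bx$ \emph{hits} $i\in\{1,\dots,K\}$ if $\|\bx_i-\bu_i\|<1/2$. By convention, every point hits $0$. If $\bx$ does not hit $i$, then $\Gamma_i$ and its gradient vanish at $\bx$. Two unit vectors at distance less than $1/2$ from the same point have inner product greater than $1/2$. By Hoeffding's inequality, a point independent of $\bu_i$ therefore hits $i$ with probability at most $e^{-m/8}$.

Suppose $\bx$ does not hit $K$, and let $i\ge1$ be the first index with $s=\|\bx_i-\bu_i\|>1/4$. Then $\Gamma_{i-1}(\bx)=1$. Since $\chi'\le0$,
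\[
\nabla_{\bx_i}U=\nabla\pi(\bx_i)+\gamma\,\frac{\bx_i-\bu_i}s\quad\text{with }\gamma\ge se^{-s^2/2}.
\]
The two terms have nonnegative inner product, because $\pi$ is convex and is minimized at $\bu_i$. If $s\le3$, then $\gamma\ge1/40$. If $s>3$, then $\|\nabla\pi(\bx_i)\|\ge1$. In both cases $\|\nabla U(\bx)\|\ge1/40$.

Set
\[
\lambda=\frac{80\ell\eps}L,\qquad K=\Big\lfloor\frac{L\Delta}{6400\ell\eps^2}\Big\rfloor,\qquad F(\lambda\bx)=\frac{L\lambda^2}\ell U(\bx).
\]
For small $c$ we have $K\ge1$. Assumption~\ref{as:F} holds, and $(\nabla F)(\lambda\bx)=80\eps\nabla U(\bx)$. We describe all queries in the rescaled variable $\bx$. It suffices to show that the output hits $K$ with probability at most $1/2$.

\emph{The oracle.} For $0\le a\le K$, let $j_a(\bx)$ be the largest index at most $a$ that $\bx$ hits. The oracle $O_a$ returns
\[
80\eps\nabla U_a(\bx)+S\bz/\sqrt{2m},
\]
with fresh $S$ and with $\bz$ standard Gaussian on the blocks $j_a(\bx)$ and $j_a(\bx)+1$. The true oracle is $O_K$. The oracle $O_a$ depends only on those $\bu_i$ with $i\le a+1$. It agrees with $O_K$ at every point that hits no index greater than $a$.

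Treat the output as query $N+1$, and repeat that query forever. Consider a simulation with a counter $a$, initially $0$. At each query, increase $a$ by one if $a<K$ and the query hits $a+1$. Then answer with $O_a$, using the updated counter. When a query arrives with counter $a$, the simulation has not used any $\bu_i$ with $i\ge a+2$. The probability that one of the first $N+1$ queries hits such an index is thus at most $(N+1)Ke^{-m/8}$, which is at most $1/4$ for large $m$. Outside this event, the simulation coincides with the true run when both use the same randomness, and an output that hits $K$ brings the counter to $K$.

\emph{The cost of one increment.} Put $A=6400\ell^2$ and $n=\lfloor1/(512Ah)\rfloor$. Take $m\ge192$ large enough that $(n+1)e^{-m/8}\le e^{-m/16}$. Call $a<K$ \emph{short} if the counter reaches $a$ and at most $n$ answers are given with that counter value.

Condition on the random seed of the algorithm, on $\bu_1,\dots,\bu_a$, and on the history when the counter reaches $a$, before the pending query is answered. For $a=0$, this is the start of the run. The vector $\bu_{a+1}$ is still uniform. Consider the experiment in which the next $n$ queries, starting with the pending one, are all answered by $O_a$. Let $\mathcal E$ be the event that one of these queries, or the one after them, hits $a+1$. The conditional probability that $a$ is short is at most $P(\mathcal E)$.

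In a reference experiment, replace $U_a$ by $U_{a-1}$ and keep the same noise. Its queries are independent of $\bu_{a+1}$. Even conditionally on the magnitudes $S_1,\dots,S_n$, the event $\mathcal E$ then has probability at most $e^{-m/16}$. The means of the two answers differ only at points that hit $a$. At such points the difference has norm at most $80\eps\ell$ and lies in blocks $a$ and $a+1$, which carry the noise. Given the magnitudes, the chain rule bounds the Kullback--Leibler divergence between the joint laws of $\bu_{a+1}$ and the answers by $Am\sum_{t\le n}\eps^2/S_t^2$.

For any two laws, data processing gives ${\rm KL}(P\|P')\ge P(\mathcal E)\log(1/P'(\mathcal E))-\log2$. Since also $P(\mathcal E)\le1$, we obtain
\[
P(\mathcal E\mid S_1,\dots,S_n)\le\frac{12}m+\sum_{t=1}^n\min\Big\{1,\frac{16A\eps^2}{S_t^2}\Big\}.
\]
Using $\min\{1,z\}\le2z/(1+z)$ and taking expectations gives $P(\mathcal E)\le12/m+32Anh\le1/8$.

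\emph{Conclusion.} The expected number of short values is at most $K/8$. For small $c$, we have $N<K(n+1)/2$. If the counter reaches $K$ by query $N+1$, more than $K/2$ values must then be short. By Markov's inequality, this has probability at most $1/4$. Hence the true output hits $K$ with probability at most $1/2$ on average over $\bu_1,\dots,\bu_K$, and therefore for some fixed choice of these vectors. \qed

\subsection*{Part (b)}
Let $W=2\sqrt{\Delta/L}$ and $n=\lfloor\sqrt{L\Delta}/(4\eps)\rfloor$. For small $c$ we have $n\ge12$. Define
\[
b(x)=\frac{8\eps n}W\operatorname{dist}(x,W\mathbb Z).
\]
This function is $L$-Lipschitz, vanishes on $W\mathbb Z$, and has integral $2\eps nW$ over each cell $[iW,(i+1)W)$. For $0\le k<n$, let $I_k$ be the union of the cells with $i\equiv k\pmod n$. Define $F_k$ by
\[
F_k(0)=0,\qquad F_k'(x)=-2\eps+b(x)\mathbf 1_{I_k}(x).
\]
The function $F_k$ has period $nW$ and oscillation at most $2\eps nW\le\Delta$, so it satisfies Assumption~\ref{as:F}. Outside $I_k$, we have $|F_k'|=2\eps$.

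Put $\theta=\log\frac{1+q}{1-q}\le3q$, and let $P\{\zeta=i\}=qe^{-\theta|i|}$ for $i\in\mathbb Z$. The noise at $x$ is $b(x)\zeta$, which has the required properties. The divergence from the law of $\zeta$ to that of $\zeta+1$ is
\[
\theta\,\E\big[|\zeta-1|-|\zeta|\big]=\theta q\le3q^2.
\]
Run the algorithm with the reference oracle $-2\eps+b(x)\zeta$. By averaging, there is $k$ such that the expected number of queries in $I_k$ is at most $3N/n$ and the output lies in $I_k$ with probability at most $3/n$. The oracle for $F_k$ differs from the reference only on $I_k$, where $\zeta$ is replaced by $\zeta+1$. The divergence from the reference run to the run on $F_k$ is thus at most $9q^2N/n$. By Pinsker's inequality, the output on $F_k$ lies in $I_k$ with probability at most $3/n+\sqrt{9q^2N/(2n)}$. This is at most $1/2$ when $N\le n/(72q^2)$, which holds for small $c$. \qed

\section{Proof of Theorem~\ref{thm:sep}}\label{app:sep}
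For a rotation invariant random vector $\bz$ in $\R^3$ and any fixed $\by$, Newton's shell theorem gives
\begin{equation}\label{eq:newton}
\E\|\by+\bz\|^{-1}=\E\big[1/\max\{\|\by\|,\|\bz\|\}\big]\le\E\|\bz\|^{-1}.
\end{equation}
Conditioning on all but one summand shows that the noise of each chunk mean has finite expected inverse norm. The medoid is one of finitely many such means, and its index is unchanged by a common rotation. Thus $\bnu_\star$ is rotation invariant and $\E\|\bnu_\star\|^{-1}<\infty$.

Choose $s>0$ with $P\{\|\bnu_\star\|\ge s\}\ge1/2$. Put $\kappa=\E\|\bnu_\star\|^{-1}+1/s$ and $\beta=s\varphi(s)$. The monotonicity conditions give $\varphi(r)\le\beta(1/r+1/s)$. By~\eqref{eq:newton}, $\E\varphi(\|\by+\bnu_\star\|)\le\beta\kappa$ for every $\by$.

Suppose $\bPsi(\by+\bnu_\star)$ is square integrable. Pairing $\bnu_\star$ with $-\bnu_\star$ and using that $\varphi$ is nonincreasing gives $\E[\varphi(\|\by+\bnu_\star\|)\langle\by,\bnu_\star\rangle]\le0$. Also, $\|\by+\bnu_\star\|\ge s$ whenever $\|\bnu_\star\|\ge s$ and $\langle\by,\bnu_\star\rangle\ge0$, an event of probability at least $1/4$. Hence
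\[
\langle\by,\E\bPsi(\by+\bnu_\star)\rangle\le\beta\kappa\|\by\|^2,\qquad
\E\|\bPsi(\by+\bnu_\star)\|^2\ge\beta^2/4 .
\]
Take $F(\bx)=\frac\mu2\|\bx-\bx^\star\|^2$, where $0<\mu\le L$, $2\beta\kappa\mu\le1$, and $\|\bx^0-\bx^\star\|^2=2\Delta/\mu$. Expanding the square gives
\[
\E\big[\|\bx^{t+1}-\bx^\star\|^2\mid\bx^t\big]\ge(1-2\beta\kappa\mu)\|\bx^t-\bx^\star\|^2+\beta^2/4 .
\]
This also holds if square integrability fails, since the left side is then infinite. With $G_t=\E\|\nabla F(\bx^t)\|^2$, we obtain
\[
G_0=2\mu\Delta,\qquad G_{t+1}\ge(1-2\beta\kappa\mu)G_t+\mu^2\beta^2/4 .
\]
Let $\beta_0=\sqrt{\Delta/(LT)}$. We distinguish three cases.

If $\beta\le\beta_0$, choose $\mu=\min\{L,1/(4\beta\kappa T)\}$. For $t\le T$,
\[
G_t\ge\Big(1-\frac1{2T}\Big)^TG_0\ge\mu\Delta\ge\min\Big\{L\Delta,\frac1{4\kappa}\sqrt{L\Delta/T}\Big\}.
\]
If $\beta>\beta_0$ and $2\beta\kappa L\le1$, choose $\mu=L$. By induction,
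\[
G_t\ge\min\Big\{2L\Delta,\frac{L\beta}{8\kappa}\Big\}\ge\min\Big\{2L\Delta,\frac1{8\kappa}\sqrt{L\Delta/T}\Big\}.
\]
In the remaining case, choose $\mu=1/(2\beta\kappa)<L$. Then $G_t\ge\mu^2\beta^2/4=1/(16\kappa^2)$ for all $t\ge1$. \qed

\end{document}
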